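# The Exact Price of a Small Field in Network Coding Gossip

Claude

*Autonomous unpublished manuscript*

### (A Sharp Competitive Ratio for Asynchronous Networks with One Source)

**Abstract.** We ask how much time gossip with random linear network coding (RLNC) over $\mathbb F_q$ loses against a protocol that knows all future contacts and may use any code. Suppose that $k$ messages start at one node, and that point-to-point, exchange or broadcast contacts are triggered by independent Poisson clocks with arbitrary rates. We prove that the worst-case ratio of the two expected stopping times tends, as $k\to\infty$, to
$$c_q=\frac{\log q}{\log\big(q^2/(2q-1)\big)},$$
which is $2.409\ldots$ for $q=2$. The ratio is bounded by an absolute constant for all $k$ and $q$, whatever the number $n$ of nodes. If $k/\log n\to\infty$, the sharp constant drops to $q/(q-1)$.

The main step holds for every single-source schedule that is independent of the coding coefficients. Up to an error exponentially small in $k$, RLNC does as well as an optimal code whose contacts are erased with any fixed probability above $\log_q(2-1/q)$. This threshold is best possible and does not depend on the number of receivers. We also prove a converse to Haeupler's projection analysis: in the single-source Poisson model, its bound for $q=2$ is tight up to a constant factor on every network.

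## I. Introduction

This paper determines the worst-case cost of running RLNC gossip over a small field. Small fields give short headers and cheap arithmetic, and over $\mathbb F_2$ a node only computes XORs. The projection analysis of Haeupler [1] made such fields tractable. It follows each of the $q^k$ dual vectors separately, observes that each spreads like a single message whose transmissions fail with probability $1/q$, and takes a union bound.

This analysis gives order optimal stopping times in many concrete models. It leaves open what is lost on an arbitrary network, either by the small field or by the union bound. Over a field of size polynomial in $n$, RLNC is with high probability exactly optimal [8]. For a fixed field, the faults suggest a slowdown by the factor $q/(q-1)$. We show that the true worst-case factor is larger, but still independent of the network.

**Our Results.** We first show that *a small field is no worse than random erasures*. Put
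$$\theta_q=1-\log_q(2-1/q),\qquad c_q=1/\theta_q .$$
Take any single-source schedule of contacts, which may be synchronous or dynamic but is independent of the coding coefficients. Keep each contact with probability $(1-\varepsilon)\theta_q$. The probability that RLNC fails on the full schedule exceeds the probability that an optimal code fails on the thinned one by at most $e^{-\varepsilon^2k/4}$ (Theorem IV.4). No constant larger than $\theta_q$ works.

Second, we find the competitive ratio in asynchronous networks with one source (Theorem VI.1). In expectation, RLNC is slower than the optimum by a factor of at most $c_q+O(k^{-1/2})$, and $c_q$ cannot be lowered as $k\to\infty$. The factor is also $1+O(1/\log q)$ for every $k$. So a field whose size depends only on $\varepsilon$ comes within $1+\varepsilon$ of the optimum on all these networks. When $k/\log n\to\infty$, the sharp factor is $q/(q-1)$ (Theorem VI.6).

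| $q$ | erasure probability $1-\theta_q$ | $c_q$ | $q/(q-1)$ |
|---|---|---|---|
| 2 | 0.585 | 2.409 | 2 |
| 4 | 0.404 | 1.677 | 1.333 |
| 16 | 0.239 | 1.313 | 1.067 |
| 256 | 0.125 | 1.142 | 1.004 |

Third, in the same model we show that the projection analysis is complete (Theorem VI.5). For every $k$, the expected stopping time is, up to absolute constants, the time at which flooding *one* message fails with probability $e^{-k}$.

The lower bound $c_q$ uses either broadcasts or relays that need not decode. None of our results covers adaptive adversaries.

## II. Background and Related Work

RLNC gossip was first analyzed on the complete graph [2], and then on general graphs in terms of conductance, degree and diameter [3]–[6]. The projection analysis [1] reduces the problem to a tail bound for one message; see also [7]. These works bound the stopping time by parameters of the network. They do not compare it with the optimum of each network for each $k$.

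**Comparisons with the Optimum.** Haeupler, Kim and Médard [8] prove exact optimality on oblivious schedules with coefficients of $\Theta(\log n)$ bits. Lun et al. [11] show that any field achieves capacity when the network is fixed and $k\to\infty$. Maymounkov, Harvey and Lun [12] treat small fields on adversarial schedules, with a loss that depends on the network. Emdin, Guerraoui and Paramonov [15] characterize the optimal centralized broadcast time by temporal cuts.

The closest predecessor of Theorem IV.4 is due to Ho, Médard, Shi, Effros and Karger [9]; see also [10]. For an acyclic network with $d$ receivers, they bound the success probability of a random code by the probability that the connection survives when each link is deleted with probability $d/q$. This is void once $d\ge q$. We replace $d/q$ by a quantity that does not involve $d$.

**Tools.** Our comparison lemma tensorizes in the manner of Maurey's property $(\tau)$ [17], and is a dual form of a coupling argument of Marton's type [16]. Related transport inequalities for Bernoulli and Poisson measures appear in [18]. Controlling the probability of a monotone event by the expected Hamming distance to it is an idea from percolation [19]. Our lower bound combines the standard combination network [20] with the Gilbert–Varshamov behavior of random linear codes.

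**Organization.** Section III describes the algorithm and the benchmark, and Section IV proves the erasure theorem. Section V defines asynchronous networks, Section VI gives the results on stopping times, and Section VII gives two extensions. Longer proofs are in the Appendix.

## III. The RLNC Algorithm and the Optimum

There are $n$ nodes. A source $s$ holds $k$ messages, which must reach a nonempty set $Z$ of other nodes, the *targets*. In gossip, $Z$ consists of all nodes but $s$.

An *event* is either a *transmission*, in which a node sends one packet that is heard by a set of nodes, or an *exchange*, in which two nodes send each other one packet. A *schedule* $\omega$ is a finite family of events with time stamps. Each packet is computed from what its sender received strictly earlier. As in [1], a packet has the size of one message and headers are ignored.

In RLNC, node $u$ maintains the span $Y_u\subseteq\mathbb F_q^k$ of the coefficient vectors it has seen. Initially $Y_s=\mathbb F_q^k$ and all other spans are zero. Each packet of $u$ has a fresh uniformly random coefficient vector from $Y_u$. RLNC *fails* on $\omega$ if some target ends with $Y_v\ne\mathbb F_q^k$.

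The *flood* of $\omega$ is the process in which one message starts at $s$ and every event passes it on.

**Definition III.1.** The *cut value* $H(\omega)$ is the least number of events whose removal makes the flood miss some target.

This is the smallest source–target cut in the time-expanded hypergraph, since at most one packet of an exchange can leave a growing set of nodes. Hence no protocol delivers $k$ messages if $H(\omega)<k$, while a code designed for $\omega$ over a large field does so if $H(\omega)\ge k$ [13], [14].

Let $\omega^\theta$ be obtained by keeping each event independently with probability $\theta$. We use two properties of $H$.

- **(P1)** Adding an event increases $H$ by $0$ or $1$.
- **(P2)** $H(\omega^\theta)$ is stochastically at most $\mathrm{Bin}(H(\omega),\theta)$, because the surviving part of a minimum cut is still a cut.

Throughout, $p=1-1/q$, and $M=(q^k-1)/(q-1)$ is the number of lines in $\mathbb F_q^k$. Hidden constants are absolute unless stated otherwise.

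## IV. Our Technique

### A. Previous Approaches

Following [1], node $u$ *knows* $\mu\in\mathbb F_q^k$ if $Y_u$ is not orthogonal to $\mu$. Define $m(\omega)$ by
$$P\big(H(\omega^p)=0\big)=q^{-m(\omega)}.$$
The projection analysis can then be stated as follows.

**Lemma IV.1** ([1]). RLNC fails on $\omega$ with probability at most $Mq^{-m(\omega)}$.

*Proof.* Fix $\mu\ne0$. A sender that knows $\mu$ emits a packet not orthogonal to $\mu$ with probability $p$, conditionally on the past. In an exchange, a packet matters only if exactly one endpoint knows $\mu$, and then only that endpoint's packet matters. So knowledge of $\mu$ spreads like the flood of $\omega^p$. A target that cannot decode is ignorant of some $\mu\neq0$, and knowledge depends only on the line through $\mu$. Take a union bound over lines. ∎

### B. Our Analysis Technique

The exponent $m(\omega)$ describes a rare event under one thinning. We bound it by the *typical* cut value under a stronger thinning. For a random variable $W$ put
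$$L_z(W)=\tfrac1z\ln E\,e^{zW}\quad(z\ne0),\qquad L_0(W)=EW.$$

**Lemma IV.2.** Let $a,b\ge0$. Let $X,X'\in\{0,1\}^N$ each have independent coordinates, with $L_a(X_i)\le L_{-b}(X'_i)$ for all $i$. Suppose that changing any coordinate from $0$ to $1$ increases $f$ by an amount in $[0,1]$. Then
$$L_a(f(X))\le L_{-b}(f(X')).$$

*Proof.* Let $N=1$. Since $L_z$ commutes with adding constants, we may assume $f(x)=wx$ with $w\in[0,1]$. The function $w\mapsto L_a(wX_1)$ is convex and $w\mapsto L_{-b}(wX_1')$ is concave. They agree at $w=0$ and are in the right order at $w=1$, hence on all of $[0,1]$.

For $N>1$, put $g(x)=L_{-b}(f(x,X'_N))$ for $x\in\{0,1\}^{N-1}$. As $L_{-b}$ is monotone and commutes with adding constants, $g$ also has increments in $[0,1]$. The case $N=1$ gives $L_a(f(x,X_N))\le g(x)$ for all $x$. By induction,
$$L_a(f(X))\le L_a\big(g(X_1,\dots,X_{N-1})\big)\le L_{-b}\big(g(X'_1,\dots,X'_{N-1})\big)=L_{-b}(f(X')).\qquad∎$$

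By (P1) the lemma applies to $f=H$. The constant $\theta_q$ enters through the identity
$$1-p+p/q=(2q-1)/q^2=q^{-\theta_q}.\tag{1}$$

**Corollary IV.3.** Let $\lambda\ge1$, $a>0$, $\kappa=\theta_q/\lambda$ and $\theta=\kappa e^{-a(1-\kappa)}$. For every schedule,
$$P\big(H(\omega^\theta)\ge k\big)\le\exp\big(-a(k-m(\omega)/\lambda)\big).$$

*Proof.* Take $b=\lambda\ln q$. By (1), a Bernoulli($p$) variable has $L_{-b}\ge\kappa$. A Bernoulli($\theta$) variable has $L_a\le\kappa$, because concavity gives
$$\theta(e^a-1)=e^{a\kappa}\,\kappa(1-e^{-a})\le e^{a\kappa}(1-e^{-a\kappa})=e^{a\kappa}-1 .$$
Since $Ee^{-bH(\omega^p)}\ge q^{-m(\omega)}$, Lemma IV.2 yields $L_a(H(\omega^\theta))\le m(\omega)/\lambda$. Apply Markov's inequality. ∎

**Theorem IV.4.** For every single-source schedule $\omega$, all $q$ and $k$, and every $\varepsilon\in(0,1)$:

(a) $P(\text{RLNC fails on }\omega)\le M\,q^{-E H(\omega^{\theta_q})}$.

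(b) $P(\text{RLNC fails on }\omega)\le P\big(H(\omega^{(1-\varepsilon)\theta_q})<k\big)+e^{-\varepsilon^2k/4}$.

For each $q$, both statements become false if $\theta_q$ is replaced by a larger constant.

*Proof.* Write $m=m(\omega)$. For (a), apply Lemma IV.2 with $a=0$, $b=\ln q$ and biases $\theta_q$ and $p$. Its hypothesis holds with equality by (1). We get $EH(\omega^{\theta_q})\le m$, and Lemma IV.1 gives the claim.

For (b), apply Corollary IV.3 with $a=\varepsilon/2$ and $1/\lambda=1-\varepsilon/2$. Then $\theta\ge(1-\varepsilon)\theta_q$, so
$$x:=P\big(H(\omega^{(1-\varepsilon)\theta_q})\ge k\big)\le\exp\Big(-\tfrac{\varepsilon^2k}{4}+\tfrac\varepsilon2\big(1-\tfrac\varepsilon2\big)(m-k)\Big).$$
The failure probability is at most $\varphi=\min(1,q^{k-m})$. Since $\frac\varepsilon2(1-\frac\varepsilon2)<\ln2$, we have $\varphi x\le e^{-\varepsilon^2k/4}$. Therefore
$$\varphi\le(1-x)+\varphi x\le(1-x)+e^{-\varepsilon^2k/4}.\tag{2}$$
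Sharpness is shown in Lemma VI.3. ∎

By averaging, (b) holds for any random schedule that is independent of the coding coefficients.

## V. Network Model and Communication Framework

**The Network.** An *asynchronous network* is a finite set of event types, each repeated at the ticks of its own independent Poisson clock. The rates are arbitrary, and every target is reachable from $s$. This includes the asynchronous PUSH, PULL, EXCHANGE and BROADCAST models of [1] on static weighted graphs, and on graphs that are resampled independently for each event.

**Stopping Times.** Let $\omega_t$ be the schedule up to time $t$, and let $H_t=H(\omega_t)$. We write $T_k$ for the time at which RLNC finishes, and
$$\mathrm{OPT}_k=\min\{t:H_t\ge k\}.$$
This is the stopping time of the best protocol that knows the schedule in advance. In particular, $F=\mathrm{OPT}_1$ is the flooding time of one message. The *competitive ratio* is
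$$R_q(k)=\sup\ E\,T_k\,/\,E\,\mathrm{OPT}_k ,$$
with the supremum over all asynchronous networks, sources and target sets.

**Erasures and Time.** In this model, thinning is a change of time: $H(\omega_t^\theta)$ has the law of $H_{\theta t}$. This is the reason for working with asynchronous networks. Under synchronous PULL on a star, with the source at the center and a fresh packet for each leaf, $\mathrm{OPT}_1=1$ while RLNC needs $\Omega(\log_q n)$ rounds.

## VI. Applications and Results

### A. The Competitive Ratio

**Theorem VI.1.** For all $q$ and $k$,
$$R_q(k)\le c_q+O(k^{-1/2})\qquad\text{and}\qquad R_q(k)\le1+O(1/\log q).$$
For each fixed $q$, $\lim_{k\to\infty}R_q(k)=c_q$. Consequently $\sup_kR_q(k)=1+\Theta(1/\log q)$.

Theorem IV.4(b) already gives
$$P(T_k>t)\le P\big(\mathrm{OPT}_k>(1-\varepsilon)\theta_qt\big)+e^{-\varepsilon^2k/4}$$
for all $t$. To bound expectations, also for small $k$, we use a time-reversal argument in the spirit of the ballot theorem.

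Scale the total rate to $1$, so that expected times equal expected numbers of events. Let $\sigma_N$ be the sequence of the first $N$ events; its entries are i.i.d. For a fixed sequence $\sigma$, give its events independent uniform labels in $[0,1]$. Let $U(\sigma)$ be the least $\theta$ for which the events with label at most $\theta$ have cut value at least $k$. Put $U(\sigma)=1$ if there is no such $\theta$.

**Lemma VI.2.** Let $\mathcal B$ be a set of event sequences that is closed under taking subsequences and has $P(\sigma_N\in\mathcal B)\to0$. If $EU(\sigma)\ge\rho>0$ for all $\sigma\in\mathcal B$, then
$$\sum_{N\ge0}P(\sigma_N\in\mathcal B)\le E\,\mathrm{OPT}_k/\rho .$$

The next lemma gives the lower bounds.

**Lemma VI.3.** Fix $q$ and $\eta\in(0,1)$, and let $k\to\infty$.

(a) There are asynchronous networks with $2^{O_{q,\eta}(k)}$ nodes, in which every node but $s$ is a target, such that $E\,T_k\ge(1-\eta-o(1))\,c_q\,E\,\mathrm{OPT}_k$.

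(b) There are schedules on which RLNC fails with probability $1-o(1)$, although for every fixed $\theta>\theta_q$ we have $H(\omega^\theta)\ge k+\Omega_{q,\theta}(k)$ with probability $1-o(1)$.

*Proof of Theorem VI.1.* For $y\in(0,1)$ let $\mathcal B_y=\{\sigma:Mq^{-m(\sigma)}>y\}$. This set is closed under taking subsequences. Also $P(\sigma_N\in\mathcal B_y)\to0$, because the thinned flood eventually finishes. By Lemma IV.1,
$$E\,T_k\le\sum_{N\ge0}E\min\big(1,Mq^{-m(\sigma_N)}\big)=\int_0^1\sum_{N\ge0}P(\sigma_N\in\mathcal B_y)\,dy .$$
Choose $\Delta\in(0,k)$ and a function $\lambda=\lambda(y)\ge1$ with
$$\log_q(M/y)\le\lambda\,(k-\Delta).\tag{3}$$
Let $\sigma\in\mathcal B_y$ and $\kappa=\theta_q/\lambda$. By Corollary IV.3,
$$P\big(U(\sigma)\le\kappa e^{-a(1-\kappa)}\big)\le e^{-a\Delta}\qquad\text{for all }a>0.$$
So $U(\sigma)$ stochastically dominates $\kappa e^{-(1-\kappa)W/\Delta}$, where $W$ is a standard exponential variable. Hence
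$$\frac1{EU(\sigma)}\le\frac1\kappa\Big(1+\frac{1-\kappa}\Delta\Big)=c_q\lambda+\frac{c_q\lambda-1}\Delta .$$
Apply Lemma VI.2 and integrate over $y$. With $\bar\lambda=\int_0^1\lambda(y)\,dy$, we obtain
$$R_q(k)\le c_q\bar\lambda+\frac{c_q\bar\lambda-1}{\Delta}.\tag{4}$$

For the first bound, take $\Delta=\sqrt k/2$ and $\lambda=(k+\log_q(1/y))/(k-\Delta)$. Then (3) holds and $\bar\lambda=1+O(k^{-1/2})$. As $c_q\le c_2$, (4) is $c_q+O(k^{-1/2})$.

For the second bound we may now assume $q\ge3$, so that $M\le q^{k-1/2}$. Take $\Delta=1/2$ and $\lambda=1+2\log_q(1/y)$. Then (3) holds and $\bar\lambda=1+2/\ln q$. As $c_q=1+\Theta(1/\log q)$, (4) equals $3c_q\bar\lambda-2=1+O(1/\log q)$.

The lower bounds follow from Lemma VI.3(a) by letting $\eta\to0$. ∎

### B. A Converse to the Projection Analysis

Let $h(t)=EH_t$. This function is continuous and positive for $t>0$, with $h(0)=0$. By (P2), $h(t)/t$ is nondecreasing. So there is a unique $t_k$ with $h(t_k)=k$.

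**Lemma VI.4.** For all $t>0$ and real $z\ne0$,
$$\ln Ee^{zH_t}\le z\,h\big(t(e^z-1)/z\big).\tag{5}$$
Moreover, $P(\mathrm{OPT}_k>xt_k)$ for $x>1$ and $P(\mathrm{OPT}_k\le xt_k)$ for $0<x<1$ are both at most $e^{-k(x-1-\ln x)}$.

Thus every network obeys the Chernoff bounds of a single link. Integrating them gives
$$E\,\mathrm{OPT}_k=\Theta(t_k)\qquad\text{and}\qquad|E\,\mathrm{OPT}_k-t_k|=O(t_k/\sqrt k).\tag{6}$$

**Theorem VI.5.** Let $Q_k=\inf\{t:P(F>t)\le e^{-k}\}$. In every single-source asynchronous network, for all $k$ and $q$,
$$E\,T_k=\Theta(Q_k)\qquad\text{and}\qquad E\,\mathrm{OPT}_k=\Theta(Q_k).$$

*Proof.* Let $\beta=1-1/e$. By (5) with $z=-1$,
$$P(F>t)\le Ee^{-H_t}\le e^{-h(\beta t)}.$$
By (P2) and Jensen's inequality, for $\theta\in(0,1)$,
$$P(F>\theta t)\ge E(1-\theta)^{H_t}\ge(1-\theta)^{h(t)}.\tag{7}$$
With $\theta=\beta$, the two bounds give $\beta t_k\le Q_k\le t_k/\beta$. Now use (6), Theorem VI.1 and $T_k\ge\mathrm{OPT}_k$. ∎

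For $q=2$ and success probability $1/2$, the reduction of [1] applied at the source certifies a time of at most $2Q_{k+1}\le4t_k/\beta$. It is therefore always tight up to a constant factor.

The conclusion of [1] asks when the stopping time is perfectly pipelined. Let $\gamma$ be the least total rate leaving a nonempty proper set of nodes. By Theorem VI.5, $E\,T_k=O(EF+k/\gamma)$ holds if and only if $Q_k=O(EF+k/\gamma)$. So the sufficient tail condition of [1] is also necessary in our model.

The condition can fail. Take a directed path $s=v_0,\dots,v_\ell$ with $\ell=k^2$ and links of rate $1$. Add a link $s\to v_\ell$ of rate $1/k$, and links of rate $1$ from $v_\ell$ to all other nodes. Then $\gamma\ge1$ and $EF=O(k)$. Yet with probability $1-o(1)$, by time $k^2/2$ the path has not been crossed and the shortcut has fired fewer than $k$ times. Hence $E\,\mathrm{OPT}_k=\Omega(k^2)$.

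### C. Many Messages

The networks of Lemma VI.3 have $k=O(\log n)$. With more messages the constant changes.

**Theorem VI.6.** In every single-source asynchronous network with $k\ge\ln n$,
$$E\,T_k\le\frac q{q-1}\Big(1+O\big(\sqrt{\ln n/k}\,\big)\Big)\,E\,\mathrm{OPT}_k .$$
On the directed path with $k^2$ links of equal rate, the ratio tends to $q/(q-1)$ as $k\to\infty$.

The proof uses the one-receiver case of the comparison in [9]. We include a proof that covers exchanges.

**Lemma VI.7.** If there is one target and the events of $\omega$ have distinct times, then RLNC fails on $\omega$ with probability at most $P(H(\omega^p)<k)$.

*Proof of Theorem VI.6.* The cut value for a single target is at least $H$. So Lemma VI.7, a union bound over targets, and Lemma VI.4 give, for $x>1$,
$$P(T_k>xt_k/p)\le n\,P(H_{xt_k}<k)\le n\,e^{-k(x-1-\ln x)} .$$
Integrating yields $E\,T_k\le(t_k/p)(1+O(\sqrt{\ln n/k}))$, and (6) gives the upper bound.

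Now take the path with $\ell=k^2$ links of rate $1$. A fixed $\mu\ne0$ needs expected time $\ell/p$ to cross it, so $E\,T_k\ge\ell/p$. Fix $\varepsilon\in(0,1)$ and put $t=\ell(1+\varepsilon)/(1-\varepsilon)$. Since $F$ is a sum of $\ell$ standard exponentials, (7) gives
$$\varepsilon^{h(t)}\le P\big(F>(1+\varepsilon)\ell\big)\le e^{-\Omega(\varepsilon^2k^2)}.$$
Thus $h(t)\ge k$ for large $k$. It follows that $E\,\mathrm{OPT}_k\le(1+o(1))\ell$. ∎

## VII. Extensions

### A. Messages at Several Nodes

In [1], stopping times refer to the worst initial placement of the messages. Our upper bound extends to that convention. Let $\mathrm{OPT}_k(s)$ be the optimum when $s$ is the source and all other nodes are targets.

**Corollary VII.1.** In a strongly connected asynchronous network, for every initial placement and all $k$ above an absolute constant,
$$E\,T_k\le\Big(c_q+O\big(\sqrt{\ln k/k}\,\big)\Big)\max_sE\,\mathrm{OPT}_k(s).$$

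The maximum cannot be replaced by the optimum for the given placement. Suppose that one node holds all messages and broadcasts to $k$ others, the $i$th of which lacks only message $i$. The sum of all messages serves everyone with one packet. RLNC must wait until each coordinate has been nonzero in some packet, which takes $\Omega(\log_qk)$ packets in expectation.

### B. Codes for Acyclic Networks

An acyclic network with unit capacity links is a schedule, with its links listed in topological order. As $M<q^k$, Theorem IV.4(a) gives the following.

**Corollary VII.2.** Keep each link of a single-source acyclic multicast network with probability $\theta_q$, and let $C$ be the expected value of the smallest source–receiver cut. Then the original network has a scalar linear solution of rate $\lfloor C\rfloor$ over $\mathbb F_q$, whatever the number of receivers.

This is a network version of the Gilbert–Varshamov bound. On the schedules of Lemma VI.3(b), a solution over $\mathbb F_2$ is a binary linear code of relative distance at least $1/3$. The constant $\theta_2$ gives rate $\theta_2-1/3\approx0.0817$, which is exactly the Gilbert–Varshamov rate at that distance.

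## VIII. Conclusions and Open Questions

In asynchronous networks with one source, a fixed field costs a bounded factor in time. We have determined its worst case as $k\to\infty$, and shown that the binary projection analysis finds the right order on every such network.

Three questions remain. Is $R_q(k)\le c_q$ for every $k$? How does the ratio pass from $c_q$ to $q/(q-1)$ as $k/\log n$ grows? And what is the limiting ratio when all links are point-to-point and all nodes must decode? In that case we only know that it lies between $q/(q-1)$ and $c_q$.

## Appendix: Proofs

**Proof of Lemma VI.2.** Build sequences $\sigma'_0,\sigma'_1,\dots$ by *inserting* each new independent event at a uniformly random position. Then $\sigma'_N$ has the law of $\sigma_N$, and it is a subsequence of $\sigma'_{N+1}$. Put
$$A=\min\{N:H(\sigma'_N)\ge k\},\qquad B=\min\{N:\sigma'_N\notin\mathcal B\}.$$
Once either condition holds, it holds for all larger $N$. Hence $EA=E\,\mathrm{OPT}_k$ and $EB=\sum_NP(\sigma_N\in\mathcal B)$, and $B$ is almost surely finite.

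The event $\{B=N+1\}$ is determined by $\sigma'_N$ and $\sigma'_{N+1}$. Given these two sequences, the order in which the entries of $\sigma'_N$ were inserted is uniformly random. We may therefore generate it by sorting uniform labels. The $j$th smallest of $N$ labels has mean $j/(N+1)$ and is independent of the order. If $H(\sigma'_N)\ge k$, then $U(\sigma'_N)$ is the $A$th smallest label. Otherwise $U(\sigma_N')=1$ and $A\ge N+1$. In both cases,
$$E\big[\min(A,N+1)\mid\sigma'_N,\sigma'_{N+1}\big]=(N+1)\,EU(\sigma'_N),$$
where the expectation on the right is over the labels only.

On $\{B=N+1\}$ we have $\sigma'_N\in\mathcal B$, so the right side is at least $\rho(N+1)$. Summing over $N$ gives $EA\ge\rho\,EB$. ∎

**Proof of Lemma VI.3.** Hidden constants in this proof may depend on $q$. Put $\delta=(q-1)/(2q-1)$, so $\delta<p$. A direct computation gives
$$r:=\delta\log_q\frac\delta p+(1-\delta)\log_q\frac{1-\delta}{1-p}=\theta_q-\delta ,$$
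and $r>0$ because it is a relative entropy. Let $N$ be the largest integer with $rN+\log_qN+1\le k$, and let $d=\lfloor\delta N\rfloor$. Then
$$k+d=\theta_qN+O(\log N).$$

Draw $N$ independent uniform vectors from $\mathbb F_q^k$. Call $\mu\ne0$ *light* if exactly $d$ of them are not orthogonal to $\mu$. By Stirling's formula, each $\mu$ is light with probability $\Omega(N^{-1/2}q^{-rN})$. Since $M\ge q^{k-1}\ge Nq^{rN}$, the expected number of light lines is $\Omega(\sqrt N)$. The events that two distinct lines are light are independent. By Chebyshev's inequality, a light $\mu$ exists with probability $1-O(N^{-1/2})$.

Give the source $L\ge N$ broadcast channels. For each set $D$ of $d$ channels, add a target $v_D$ that hears exactly the channels outside $D$. Suppose $\mu$ is light for the first $N$ packets. Choose $D$ to contain the channels of the $d$ packets that are not orthogonal to $\mu$. Then $v_D$ does not know $\mu$, so RLNC has not finished after $N$ packets.

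For (a), take $L=\lceil N/\eta\rceil$ and give each channel rate $1/L$. Then $E\,T_k\ge(1-o(1))N$. Once $k+d$ distinct channels have been used, every target has heard at least $k$ packets from $s$, so $H\ge k$. As $k+d\le N$ for large $k$,
$$E\,\mathrm{OPT}_k\le\sum_{i=0}^{k+d-1}\frac L{L-i}\le\frac{\theta_qN+O(\log N)}{1-\eta}.$$
The network has at most $2^L$ nodes.

For (b), take $L=N$ and use each channel once. Then $H(\omega^\theta)$ has the law of $\max(0,\mathrm{Bin}(N,\theta)-d)$. With probability $1-o(1)$ this is at least $k+(\theta-\theta_q)N/2$. ∎

*Remark.* Part (a) can also be realized on static graphs by giving each channel its own relay and letting a rate $\Lambda$ tend to infinity. In one version, the source broadcasts to all relays at rate $\Lambda$, and each relay broadcasts to its fixed neighbors at rate $1/L$. In the other, the source sends to each relay at rate $1/L$, the relays forward over point-to-point links of rate $\Lambda$, and only the nodes $v_D$ are targets.

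**Proof of Lemma VI.4.** List the event types in a fixed order and repeat the list $J$ times. Keep each copy of a type of rate $\nu$ independently with probability $\nu t/J$. As $J\to\infty$, the sequence of kept events converges in total variation to the sequence of events in $\omega_t$. The cut value is at most the number of kept events, whose exponential moments are bounded uniformly in $J$. So $L_z$ of the cut value converges to $L_z(H_t)$ for every $z$.

Put $\psi(z)=(e^z-1)/z$ and $\psi(0)=1$. A Bernoulli variable with small mean $x$ has $L_z=x\psi(z)+O_z(x^2)$. If $a,b\ge0$ and $t\psi(a)<t'\psi(-b)$, then Lemma IV.2 applies for large $J$, and in the limit
$$L_a(H_t)\le L_{-b}(H_{t'}).$$
By continuity in $t$, this also holds when $t\psi(a)=t'\psi(-b)$. The case $b=0$ is (5) for $z>0$, and the case $a=0$ is (5) for $z<0$.

Now take $t=xt_k$ and $z=-\ln x$. Then $t\psi(z)=wt_k$, where $w=(x-1)/\ln x$. If $x>1$, then $w>1$, $h(wt_k)\ge wk$ and $z<0$. If $x<1$, then $w<1$, $h(wt_k)\le wk$ and $z>0$. In both cases (5) gives
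$$E\,x^{-H_t}\le e^{-k(x-1)}.$$
By Markov's inequality, $x^ke^{-k(x-1)}$ bounds $P(H_t\le k)$ in the first case and $P(H_t\ge k)$ in the second. ∎

**Proof of Lemma VI.7.** Let $v$ be the target. Consider a state $Y=(Y_u)_u$ and a sequence $\sigma=(e_1,\dots,e_N)$ of future events. A *chain* consists of node sets $I_0\subseteq\dots\subseteq I_N$ with $v\notin I_N$. Event $e_i$ *crosses* the chain if it carries a packet from a node in $I_{i-1}$ to a node outside $I_i$. The *value* of the chain is
$$\dim\sum_{w\notin I_0}Y_w+\#\{i:e_i\text{ crosses}\}.$$
Let $\Phi(Y,\sigma)$ be the minimum value. For empty $\sigma$ it equals $\dim Y_v$. In the initial state, $H(\sigma)\ge k$ implies $\Phi(Y,\sigma)\ge k$. Indeed, either $s\notin I_0$, or removing the crossing events confines the flood to the chain.

The value is submodular under termwise union and intersection of chains. The dimension term is submodular, and so is the crossing indicator of one packet, which is the cut function of a directed hyperedge. The crossing indicator of an exchange is the sum of those of its two packets, since they cannot both cross. Hence the chains of minimum value are closed under intersection.

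*Claim.* Let $Y'$ be the random state after an event $e$. Then $\Phi(Y',\sigma)\ge\Phi(Y,\sigma)$ always, and $\Phi(Y',\sigma)\ge\Phi(Y,e\sigma)$ with probability at least $p$.

The first part holds because spans only grow. Repeating the first set of a chain shows $\Phi(Y,e\sigma)\le\Phi(Y,\sigma)+1$, and only the case of equality needs an argument. In that case, for every minimum chain of $(Y,\sigma)$, the event $e$ carries a packet out of $I_0$.

Let $I^*$ be the first set of the smallest minimum chain, and let $u\in I^*$ send the packet that leaves $I^*$. Every minimum chain has $u\in I^*\subseteq I_0$, so it is the packet of $u$ that leaves $I_0$. Put $S=\sum_{w\notin I^*}Y_w$.

We have $Y_u\not\subseteq S$. Otherwise, prepend $I^*\setminus\{u\}$ to the smallest minimum chain. The dimension term is unchanged and $e$ does not cross. This gives a chain for $e\sigma$ of value $\Phi(Y,\sigma)$, a contradiction.

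So with probability at least $p$, the packet of $u$ lies outside $S$. It then raises the dimension term of every minimum chain. All other chains already have value at least $\Phi(Y,\sigma)+1$. This proves the claim.

We now show by induction on the length of $\sigma$ that, starting from $Y$, the target decodes with probability at least $P(\Phi(Y,\sigma^p)\ge k)$. For the sequence $e\sigma$, the induction hypothesis bounds the decoding probability below by $P(\Phi(Y',\sigma^p)\ge k)$. By the claim, applied conditionally on $\sigma^p$, this is at least
$$p\,P\big(\Phi(Y,e\,\sigma^p)\ge k\big)+(1-p)\,P\big(\Phi(Y,\sigma^p)\ge k\big)=P\big(\Phi(Y,(e\sigma)^p)\ge k\big).\qquad∎$$

**Proof of Corollary VII.1.** Let $s_j$ be a node that initially holds message $j$. Write $H^j$ and $m_j$ for $H$ and $m$ with source $s_j$. Every $\mu\ne0$ is known to some $s_j$. So the proof of Lemma IV.1 bounds the failure probability on $\omega$ by $\max_j\min(1,q^{k-m_j(\omega)})$. By (2), this is at most
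$$\sum_{j=1}^kP\big(H^j(\omega^{(1-\varepsilon)\theta_q})<k\big)+e^{-\varepsilon^2k/4}.$$

Let $t^*$ be the largest value of $t_k$ over all sources. Take $\varepsilon=\sqrt{8\ln k/k}$, which is at most $1/2$ for large $k$, and put $t=c_qt^*(1+\varepsilon)/(1-\varepsilon)$. Average over $\omega=\omega_t$ and use Lemma VI.4 with $\varepsilon-\ln(1+\varepsilon)\ge\varepsilon^2/4$. This gives
$$P(T_k>t)\le(k+1)e^{-\varepsilon^2k/4}\le2/k.$$
The same bound holds from every later state, because nodes never lose knowledge. Therefore $E\,T_k\le t/(1-2/k)$, and (6) completes the proof. ∎
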